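\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort&compress,numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\test}{\mathfrak{T}}
\newcommand{\HS}{\textnormal{HS}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\dettwo}{\operatorname{det}_2}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
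\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\begin{document}

\title{\bfseries\Large The $0/\infty$ Law for Kernel Likelihood Ratios by Cauchy--Schwarz}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and elementary proof of the ``$0/\infty$'' law behind the kernel likelihood ratio test of Santoro and Panaretos. The law says that the regularised relative entropy between the kernel Gaussian embeddings of two distributions is zero if they coincide, and otherwise diverges as the ridge is removed. The existing proof passes through the Feldman--H\'ajek theorem and a singularity theorem for the embeddings. Ours applies the Cauchy--Schwarz inequality to approximate indicators of the cells of a fine partition, and uses no theory of Gaussian measures. The law was originally stated for arbitrary distributions, and a two-point example shows that it is false in that generality. Our argument applies whenever the distributions differ away from the atoms of the second one, and so gives the law as soon as either is non-atomic. For all remaining pairs we compute the limit exactly.

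\medskip
\noindent\textbf{MSC2020 classes:} 62G10, 46E22, 60G15, 47B10
\end{abstract}

\section{Introduction}

Let $\bbP$ and $\bbQ$ be probability distributions on a space $\cX$, each observed through a random sample. A nonparametric two-sample test must decide between
\[
H_0:\bbP=\bbQ\qquad\text{and}\qquad H_1:\bbP\neq\bbQ
\]
with no model for either distribution. Kernel tests do so by comparing moments in a reproducing kernel Hilbert space (RKHS). The Maximum Mean Discrepancy \cite{gretton} compares first moments, and its spectrally regularised variants \cite{harchaoui,hagrass} first whiten them by a covariance operator. Second moments can also be compared directly, through the von Neumann relative entropy \cite{bach} or through regularised log-determinant divergences \cite{minh}.

Santoro and Panaretos \cite{sp} attach to each distribution a Gaussian measure on the RKHS, built from its first two kernel moments. They base a test on the ridge-regularised relative entropy $\test_\gamma(\bbP,\bbQ)$ between these Gaussians. Their main result \cite[Theorem~3.3]{sp} asserts that, for a universal kernel, $\test_\gamma(\bbP,\bbQ)$ is finite for every ridge $\gamma>0$, and that
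\begin{equation}\label{eq:law}
\lim_{\gamma\to0}\test_\gamma(\bbP,\bbQ)=
\begin{cases}
0,&\text{if }\bbP=\bbQ,\\
\infty,&\text{if }\bbP\neq\bbQ.
\end{cases}
\end{equation}

Their proof, the only one known to us, has four stages. If $\test_\gamma$ stays bounded, then so does the Hilbert--Schmidt norm of the whitened covariance difference, by coercivity of the Carleman--Fredholm determinant. A range criterion from regularisation theory turns this bound into a factorisation of the covariances at $\gamma=0$. The Feldman--H\'ajek theorem \cite{feldman,hajek} is then invoked to conclude that the centred Gaussians are equivalent. Finally, $\bbP=\bbQ$ follows from the ``separation of measure'' theorem of Santoro, Waghmare and Panaretos \cite{swp}. This last theorem carries the main difficulty. It relies on the Feldman--H\'ajek theorem once more, on relating the two covariances by a multiplication operator, and on the fact that such an operator cannot be compact unless it vanishes. The current version of \cite{swp} assumes both measures to be non-atomic, a hypothesis which does not appear in \cite{sp}.

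\paragraph{Contributions.}
We keep the first stage, in the form of a scalar inequality, and replace the other three by one estimate. If $L<\infty$ is the lower limit of the Hilbert--Schmidt norm just mentioned, and a set $A$ is partitioned into cells $A_1,\dots,A_n$, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:partition}
|\bbP(A)-\bbQ(A)|^2\leq L^2\sum_{i=1}^n\bbQ(A_i)^2 .
\end{equation}
When $A$ contains no atom of $\bbQ$, the right-hand side can be made arbitrarily small, and so $\bbP(A)=\bbQ(A)$. This proves \eqref{eq:law} whenever at least one of the measures is non-atomic (Theorem~\ref{thm:main}). Beyond basic facts about Hilbert--Schmidt operators, the only input is the density of continuous functions in $L^2$.

Some condition on atoms is unavoidable: read literally, for all $\bbP$ and $\bbQ$, the law \eqref{eq:law} is false (Example~\ref{ex:two}). We therefore also evaluate the limit for every pair that Theorem~\ref{thm:main} leaves open (Proposition~\ref{prop:atoms}). Together, the two results establish \eqref{eq:law} in every case in which it is true, and give the correct value in every other case.

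The idea behind \eqref{eq:partition} is classical. Quadratic variation along fine partitions recovers the scale of a Gaussian process, as in the work of L\'evy \cite{levy}, Cameron and Martin \cite{cm} and Baxter \cite{baxter}. For white noise over a non-atomic measure space, the corresponding computation appears in \cite{ajl} and \cite[Section~4]{jt}. Our observation is that a deterministic form of this computation applies directly to the regularised operator; see Remark~\ref{rem:qv}.

\section{Background}

We first fix notation and list the standard facts to be used. Let $\cH$ be a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and identity $\Id$. For $u\in\cH$, the operator $u\otimes u$ maps $f$ to $\langle u,f\rangle u$. The Hilbert--Schmidt operators, which include all trace-class operators, form a Hilbert space under $\langle\bA,\bB\rangle_{\HS}=\trace(\bA^*\bB)$, and
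\[
\langle\bA,u\otimes u\rangle_{\HS}=\langle u,\bA u\rangle,
\qquad
\langle u\otimes u,v\otimes v\rangle_{\HS}=\langle u,v\rangle^2 .
\]
A self-adjoint Hilbert--Schmidt operator $\bH$ has an orthonormal basis of eigenvectors, and its eigenvalues $h_j$ satisfy $\sum_jh_j^2=\|\bH\|_{\HS}^2$. If all $h_j>-1$, its \emph{Carleman--Fredholm determinant} is defined by
\[
-\log\dettwo(\Id+\bH)=\sum_j\varphi(h_j),
\]
where
\begin{equation}\label{eq:phi}
\varphi(h):=h-\log(1+h)=h^2\int_0^1\frac{s\,ds}{1+sh},\qquad h>-1 .
\end{equation}
With $\varphi(-1):=\infty$, the function $\varphi:[-1,\infty)\to[0,\infty]$ is convex and continuous, and vanishes only at $0$.

\subsection{Reproducing Kernel Hilbert Spaces}
Let $k$ be a continuous positive semidefinite kernel on a compact metric space $\cX$, and write $k_x=k(x,\cdot)$. Its RKHS $\cH$ is a separable Hilbert space of continuous functions in which $f(x)=\langle f,k_x\rangle$. The kernel is \emph{universal} if $\cH$ is dense in $C(\cX)$ for the uniform norm. For every finite Borel measure $\mu$ on $\cX$, the space $C(\cX)$ is dense in $L^2(\mu)$ \cite[Theorems~2.18 and~3.14]{rudin}. Hence, for a universal kernel,
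\begin{equation}\label{eq:dense}
\cH\text{ is dense in }L^2(\mu)\text{ for every finite Borel measure }\mu\text{ on }\cX .
\end{equation}

\paragraph{Kernel Embeddings.}
A Borel probability measure $\bbP$ on $\cX$ has a \emph{mean embedding} $\m_\bbP=\int k_x\,d\bbP(x)$ and a non-central \emph{covariance embedding} $\bS_\bbP=\int k_x\otimes k_x\,d\bbP(x)$. Equivalently,
\begin{equation}\label{eq:moments}
\langle f,\m_\bbP\rangle=\int f\,d\bbP,\qquad
\langle f,\bS_\bbP\,g\rangle=\int fg\,d\bbP,\qquad f,g\in\cH .
\end{equation}
The operator $\bS_\bbP$ is self-adjoint and non-negative, with finite trace $\int k(x,x)\,d\bbP(x)$. The Gaussian measures $\cN(\m_\bbP,\bS_\bbP)$ and $\cN(0,\bS_\bbP)$ on $\cH$ are the non-central and central \emph{kernel Gaussian embeddings} of $\bbP$. They motivate the definition below, but play no part in the proofs.

\section{Regularised Kernel Likelihood Ratios}

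This section states the results; the proofs are in Appendix~\ref{app:proofs}. Our standing assumptions are:
\begin{itemize}
\item[\textbf{(A0)}] $\cX$ is a compact metric space, and $\bbP,\bbQ$ are Borel probability measures on $\cX$.
\item[\textbf{(A1)}] $k:\cX\times\cX\to\bbR$ is continuous, positive semidefinite and universal.
\end{itemize}
We write $D=\{x\in\cX:\bbQ(\{x\})>0\}$ for the set of atoms of $\bbQ$. It is at most countable.

\begin{definition}[\cite{sp}, following \cite{minh}]
For $\gamma>0$, put
\[
\bB_\gamma=\bS_\bbQ+\gamma\Id,\qquad
\bH_\gamma=\bB_\gamma^{-1/2}(\bS_\bbP-\bS_\bbQ)\bB_\gamma^{-1/2}.
\]
The central and non-central \emph{regularised kernel relative entropies} are
\[
\test^0_\gamma(\bbP,\bbQ)=-\tfrac12\log\dettwo(\Id+\bH_\gamma),
\qquad
\test_\gamma(\bbP,\bbQ)=\tfrac12\|\bB_\gamma^{-1/2}(\m_\bbP-\m_\bbQ)\|^2+\test^0_\gamma(\bbP,\bbQ).
\]
\end{definition}

\begin{theorem}[$0/\infty$ law]\label{thm:main}
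Each of the quantities $\test_\gamma(\bbP,\bbQ)$, $\test^0_\gamma(\bbP,\bbQ)$ and $\|\bH_\gamma\|_{\HS}$
\begin{enumerate}
\item[(i)] is finite for every $\gamma>0$, and is zero if $\bbP=\bbQ$;
\item[(ii)] tends to $\infty$ as $\gamma\to0$ if $\bbP(A)\neq\bbQ(A)$ for some Borel set $A\subset\cX\setminus D$.
\end{enumerate}
In particular, all three obey the law \eqref{eq:law} whenever at least one of $\bbP,\bbQ$ is non-atomic.
\end{theorem}

The theorem includes the central and Hilbert--Schmidt versions of the law stated in \cite[Remark~3.5]{sp}. It assumes nothing about supports or absolute continuity.

\begin{remark}[Connection to quadratic variation]\label{rem:qv}
Let $W\sim\cN(0,\bS_\bbQ)$ and $f_1,\dots,f_n\in\cH$. Then $\sum_i\langle W,f_i\rangle^2$ has mean $\sum_i\int f_i^2\,d\bbQ$ and variance $2\sum_{i,j}(\int f_if_j\,d\bbQ)^2$. As the $f_i$ approach the indicators of the cells of a partition of $A$, these tend to $\bbQ(A)$ and $2\sum_i\bbQ(A_i)^2$. These are the moments of the quadratic variation sum of a white noise with control measure $\bbQ$, as in \cite{jt}. Thus \eqref{eq:partition} compares the squared shift in the mean of this sum with its variance.
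\end{remark}

\begin{remark}[Non-compact domains]
The same proof works in the setting of \cite{swp}, where $\cX$ is a locally compact Polish space, $k$ is bounded, and $\cH$ is a dense subspace of $C_0(\cX)$. Property \eqref{eq:dense} still holds. In Step~3 of the proof, one covers a compact set $K$ with $\bbQ(\cX\setminus K)\leq\varepsilon$, and takes $A\setminus K$ as one further cell.
\end{remark}

The next example shows that the hypothesis in (ii) cannot be weakened to $\bbP\neq\bbQ$.

\begin{example}[Two atoms]\label{ex:two}
Take any universal kernel on $\cX=[0,1]$, such as the Gaussian kernel, and let
\[
\bbP=\tfrac14\delta_0+\tfrac34\delta_1,\qquad \bbQ=\tfrac12\delta_0+\tfrac12\delta_1 .
\]
Then $\bH_\gamma$ has rank at most two. Since $|\bbP-\bbQ|=\frac12\bbQ$, we obtain from \eqref{eq:moments} that, for all $f\in\cH$,
\[
|\langle f,(\bS_\bbP-\bS_\bbQ)f\rangle|\leq\tfrac12\|\bB_\gamma^{1/2}f\|^2,
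\qquad
|\langle f,\m_\bbP-\m_\bbQ\rangle|\leq\tfrac12\|\bB_\gamma^{1/2}f\| .
\]
So the eigenvalues of $\bH_\gamma$ lie in $[-\frac12,\frac12]$, where $\varphi\leq\frac14$, and $\|\bB_\gamma^{-1/2}(\m_\bbP-\m_\bbQ)\|\leq\frac12$. It follows that $\test_\gamma(\bbP,\bbQ)\leq\frac38$ for every $\gamma>0$, although $\bbP\neq\bbQ$.
\end{example}

\subsection{The Role of Atoms}

It remains to treat the pairs which differ only in the masses they give to the atoms of $\bbQ$. Nothing in this subsection is needed for Theorem~\ref{thm:main}. For $x\in D$, write
\[
q_x=\bbQ(\{x\}),\qquad t_x=\frac{\bbP(\{x\})}{\bbQ(\{x\})}-1\in[-1,\infty).
\]

\begin{proposition}[Exact limit]\label{prop:atoms}
Suppose that $\bbP(A)=\bbQ(A)$ for every Borel set $A\subset\cX\setminus D$. Then, in $[0,\infty]$,
\[
\lim_{\gamma\to0}\test^0_\gamma(\bbP,\bbQ)=\frac12\sum_{x\in D}\varphi(t_x),
\qquad
\lim_{\gamma\to0}\test_\gamma(\bbP,\bbQ)=\frac12\sum_{x\in D}\big(q_xt_x^2+\varphi(t_x)\big).
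\]
\end{proposition}

In Example~\ref{ex:two}, the limit of $\test_\gamma$ is therefore $\frac18+\frac12\log\frac43$. Combining the proposition with Theorem~\ref{thm:main} identifies all the exceptions to \eqref{eq:law}.

\begin{corollary}\label{cor:all}
For all $\bbP$ and $\bbQ$, the limit of $\test_\gamma(\bbP,\bbQ)$ as $\gamma\to0$ exists in $[0,\infty]$, does not depend on the universal kernel $k$, and is zero if and only if $\bbP=\bbQ$. It is finite if and only if $\bbP$ and $\bbQ$ agree on $\cX\setminus D$, every atom of $\bbQ$ is an atom of $\bbP$, and $\sum_{x\in D}t_x^2<\infty$.
\end{corollary}

The last condition has the form of Kakutani's criterion \cite{kakutani} for a product of Gaussian laws, with one factor for each atom. For equivalent Gaussian measures, convergence of the regularised relative entropy to the true one is due to Minh \cite{minh}. Our proof uses neither result.

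\appendix
\section{Proofs}\label{app:proofs}

\subsection*{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: reduction to the Hilbert--Schmidt norm.}
The operator $\bH_\gamma$ is self-adjoint and trace-class, so $r_\gamma:=\|\bH_\gamma\|_{\HS}$ is finite. Its eigenvalues $h_j$ lie in $(-1,r_\gamma]$, because $\Id+\bH_\gamma=\bB_\gamma^{-1/2}(\bS_\bbP+\gamma\Id)\bB_\gamma^{-1/2}$ is positive definite. By \eqref{eq:phi}, we have $\varphi(h_j)\leq h_j^2$ whenever $h_j\geq-\frac12$, hence for all but finitely many $j$. So $\test^0_\gamma$ and $\test_\gamma$ are finite. If $\bbP=\bbQ$, then $\bH_\gamma=0$ and $\m_\bbP=\m_\bbQ$, which completes (i). Using $0<1+sh_j\leq1+r_\gamma$ in \eqref{eq:phi}, we also get
\[
\test_\gamma\geq\test_\gamma^0=\frac12\sum_j\varphi(h_j)\geq\frac{r_\gamma^2}{4(1+r_\gamma)}\geq\frac{r_\gamma-1}{4}.
\]
To prove (ii), it is thus enough to assume that $L:=\liminf_{\gamma\to0}r_\gamma$ is finite, and to deduce that $\bbP(A)=\bbQ(A)$ for every Borel set $A\subset\cX\setminus D$.

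\medskip
\noindent\emph{Step 2: Cauchy--Schwarz.}
Fix $f_1,\dots,f_n\in\cH$, and put $\bU=\sum_i(\bB_\gamma^{1/2}f_i)\otimes(\bB_\gamma^{1/2}f_i)$. By \eqref{eq:moments}, the inequality $\langle\bH_\gamma,\bU\rangle_{\HS}^2\leq r_\gamma^2\|\bU\|_{\HS}^2$ reads
\[
\Big(\sum_i\int f_i^2\,d(\bbP-\bbQ)\Big)^2
\leq r_\gamma^2\sum_{i,j}\Big(\int f_if_j\,d\bbQ+\gamma\langle f_i,f_j\rangle\Big)^2 .
\]
Letting $\gamma\to0$ along a sequence on which $r_\gamma\to L$ gives
\[
\Big(\sum_i\int f_i^2\,d(\bbP-\bbQ)\Big)^2
\leq L^2\sum_{i,j}\Big(\int f_if_j\,d\bbQ\Big)^2 .
\]
Both sides are now continuous functions of $(f_1,\dots,f_n)\in L^2(\bbP+\bbQ)^n$. By \eqref{eq:dense}, the inequality therefore holds on all of that space. Taking $f_i=\one_{A_i}$, where $A_1,\dots,A_n$ is any finite Borel partition of $A$, yields \eqref{eq:partition}:
\[
|\bbP(A)-\bbQ(A)|^2\leq L^2\sum_i\bbQ(A_i)^2\leq L^2\max_i\bbQ(A_i).
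\]

\noindent\emph{Step 3: small cells.}
Let $\varepsilon>0$. Since $A$ contains no atom of $\bbQ$, every point of $\cX$ is the centre of an open ball $V$ with $\bbQ(A\cap V)\leq\varepsilon$. Finitely many of these balls, say $V_1,\dots,V_n$, cover $\cX$. The sets $A_i=(A\cap V_i)\setminus\bigcup_{j<i}V_j$ partition $A$, so Step~2 gives $|\bbP(A)-\bbQ(A)|^2\leq L^2\varepsilon$. As $\varepsilon$ is arbitrary, (ii) follows.

\medskip
For the final assertion, let $\bbP\neq\bbQ$. If $\bbQ$ is non-atomic, then $D$ is empty and (ii) applies. If $\bbP$ is non-atomic and $\bbQ$ is not, then $\bbP(\cX\setminus D)=1>\bbQ(\cX\setminus D)$, and (ii) applies again.
\end{proof}

\subsection*{Proofs of the results on atoms}

\begin{proof}[Proof of Proposition~\ref{prop:atoms}]
Throughout, $x$ and $y$ range over $D$. By hypothesis, $\bbP-\bbQ=\sum_xq_xt_x\delta_x$, with $\sum_xq_x|t_x|\leq2$.

\medskip
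\noindent\emph{The mean term.}
We use the familiar variational form of the regularised $\chi^2$-divergence (see, e.g., \cite{ribero}). Completing the square gives
\[
\|\bB_\gamma^{-1/2}(\m_\bbP-\m_\bbQ)\|^2=\sup_{f\in\cH}\big\{J(f)-\gamma\|f\|^2\big\},
\qquad J(f):=2\int f\,d(\bbP-\bbQ)-\int f^2\,d\bbQ .
\]
As $\gamma$ decreases to $0$, this increases to $\sup_{\cH}J$. By continuity and \eqref{eq:dense}, that is also the supremum of $J$ over $L^2(\bbP+\bbQ)$. Now
\[
J(f)\leq\sum_xq_x\big(2t_xf(x)-f(x)^2\big)\leq\sum_xq_xt_x^2,
\]
while $J(\sum_{x\in F}t_x\one_{\{x\}})=\sum_{x\in F}q_xt_x^2$ for every finite $F\subset D$. So the limit is $\sum_xq_xt_x^2$.

\medskip
\noindent\emph{The determinant term.}
Put $v_x=\sqrt{q_x}\,\bB_\gamma^{-1/2}k_x$. Then $\bH_\gamma=\sum_xt_x\,v_x\otimes v_x$, and the series converges absolutely in trace norm. Writing any $u\in\cH$ as $u=\bB_\gamma^{1/2}f$, we have
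\begin{equation}\label{eq:bessel}
\sum_x\langle u,v_x\rangle^2=\sum_xq_xf(x)^2\leq\int f^2\,d\bbQ\leq\|u\|^2 .
\end{equation}
In particular, $\|v_x\|\leq1$. On the other hand, every $f\in\cH$ satisfies
\[
q_xf(x)^2=\langle\bB_\gamma^{1/2}f,v_x\rangle^2\leq\Big(\int f^2\,d\bbQ+\gamma\|f\|^2\Big)\|v_x\|^2 .
\]
Let $\gamma\to0$, and then let $f\to\one_{\{x\}}$ in $L^2(\bbQ)$, which forces $f(x)\to1$. This gives the first limit below, and \eqref{eq:bessel} gives the second:
\begin{equation}\label{eq:orthonormal}
\|v_x\|\to1,\qquad\sum_{y\neq x}\langle v_x,v_y\rangle^2\leq1-\|v_x\|^4\to0\qquad\text{as }\gamma\to0 .
\end{equation}

Let $\{e_j\}$ be an orthonormal basis of eigenvectors of $\bH_\gamma$, with eigenvalues $h_j$. Set $w_{jx}=\langle e_j,v_x\rangle^2$ and $a_x=\langle v_x,\bH_\gamma v_x\rangle$. Then
\[
h_j=\sum_xw_{jx}t_x,\qquad a_x=\sum_jw_{jx}h_j,\qquad\sum_xw_{jx}\leq1,\qquad\sum_jw_{jx}\leq1 .
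\]
We apply Jensen's inequality to both averages, as in the proof of the Berezin--Lieb inequalities \cite{simon}. Any missing weight is placed at $0$, where $\varphi$ vanishes. After summation, this gives
\begin{equation}\label{eq:sandwich}
\sum_x\varphi(a_x)\leq\sum_j\varphi(h_j)=2\,\test_\gamma^0\leq\sum_x\varphi(t_x).
\end{equation}
Finally, $a_x=t_x\|v_x\|^4+\sum_{y\neq x}t_y\langle v_x,v_y\rangle^2$. If the family $(t_y)$ is bounded, then $a_x\to t_x$ by \eqref{eq:orthonormal}, and Fatou's lemma in \eqref{eq:sandwich} gives $2\,\test_\gamma^0\to\sum_x\varphi(t_x)$. If it is unbounded, then \eqref{eq:orthonormal} and $t_y\geq-1$ still give $\liminf_{\gamma\to0}a_x\geq t_x$. Since $\varphi$ increases to $\infty$ on $[0,\infty)$, we obtain
\[
\liminf_{\gamma\to0}2\,\test_\gamma^0\geq\sup_{x:\,t_x>0}\varphi(t_x)=\infty,
\]
and the formula holds in this case too.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
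If $\bbP$ and $\bbQ$ differ on $\cX\setminus D$, the limit is $\infty$ by Theorem~\ref{thm:main}. Otherwise it is the series in Proposition~\ref{prop:atoms}, which does not involve $k$ and vanishes exactly when every $t_x=0$. The function $\varphi$ is bounded away from zero outside any neighbourhood of $0$, and $\varphi(t)\sim t^2/2$ as $t\to0$. Hence $\sum_x\varphi(t_x)$ is finite if and only if all $t_x>-1$ and $\sum_xt_x^2<\infty$. In that case $\sum_xq_xt_x^2$ is finite as well.
\end{proof}

\end{document}
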